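\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\kcal}{\mathcal K}
\newcommand{\hcal}{\mathcal H}
\newcommand{\xcal}{\mathcal X}

\begin{document}
\title{Data Sketches on Disaggregated Data That Match\\ Every Pre-aggregated Summary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much memory is lost by sketching a raw event stream instead of aggregating it first and compressing the totals. The queries are sums with arbitrary metrics and filters, drawn from an arbitrary known workload, and accuracy is mean squared error. Suppose that any summary of the pre-aggregated data has root mean squared error $\epsilon$ using $B$ bits. We construct a one pass sketch with error $(1+\gamma)\epsilon$ on streams of every length and order. It stores the row count and $C_\gamma B$ further bits, where $C_\gamma$ depends only on $\gamma$.

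The streaming space complexity of every such workload is therefore given, up to constants, by the metric entropy of its set of possible answers. This covers subset sums, marginals, range counts and kernel mean embeddings. Linear sketching and merge-and-reduce, the standard general methods, both lose logarithmic factors. Our sketch spreads a single numeral for the running sum over a hierarchy of blocks, and removes its rounding errors using subsampled unbiased counters. The result concerns space, and the construction is not computationally efficient.
\end{abstract}

\section{Introduction}
Large data sets are usually recorded as logs of events, while the questions asked about them concern totals. An analyst with enough memory can compute the total for every item and then compress the resulting table in the best possible way. A sketch has to compress as it reads. It repeatedly rounds a state that has already been rounded, before it knows which items will matter.

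Ting \cite{ting} studied this handicap for subset sums. He observed that aggregating first is the benchmark for any sketch of disaggregated data. His Unbiased Space Saving sketch approaches an optimal sample of the aggregated data on i.i.d.\ streams, and it matched priority sampling in experiments. This raises a general question. Can a sketch of disaggregated data always compete with the best summary of the aggregated data, whatever the queries, the order of the rows and the form of the summary?

We prove that it can, when error is mean squared error over a workload of queries. The competing summary may be a sample, a histogram, a wavelet synopsis or an arbitrary code. Our sketch attains its worst case error to within a factor $1+\gamma$, using a constant multiple of its bits and a row counter. The constant does not depend on the workload, the accuracy, the number of items or the length of the stream.

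Sketches that are optimal to within a constant factor in bits have usually been found one problem at a time, as for quantiles \cite{gsw}. The general methods we know of lose a logarithmic factor, as section \ref{sec:related} explains. We know of no earlier constant factor characterization for arbitrary workloads.

Our contributions are the characterization and the two devices behind it. The first device stores the partial sums of all levels of a hierarchy in the space of one summary. The second corrects biased rounding errors by means of unbiased counters, most of which are switched off at any given time.

We first define the problem and give applications. We then describe the sketch and relate it to existing ones. Finally, we prove its accuracy and space bounds.

\section{The disaggregated workload problem}
Let $\xcal$ be a finite set of items. A data set is a sequence of rows $x_1,\dots,x_t\in\xcal$, in which an item may occur many times. A query is a function $f:\xcal\to\mathbb R$, such as a metric multiplied by the indicator of a filter. Its normalized answer is $\mu(f)=t^{-1}\sum_s f(x_s)$. A \emph{workload} is a probability distribution $\nu$ on queries under which each $f(x)$ has a finite second moment.

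Let $\phi(x)\in L^2(\nu)$ be the function $f\mapsto f(x)$. These vectors span a finite dimensional Hilbert space $H$. The answers to all queries form one vector
\[
\mu=\frac1t\sum_{s\le t}\phi(x_s)\ \in\ \kcal:=\operatorname{conv}\phi(\xcal).
\]
The \emph{error} of a random estimate $\hat\mu$ is $(\E\|\hat\mu-\mu\|^2)^{1/2}$. This is the root mean squared error on a query drawn from $\nu$.

A \emph{summary} of size $B$ sees the exact count of every item and writes $B$ bits. A \emph{sketch} of size $B$ has a $B$ bit state, which it updates as each row arrives. In both cases every operation, including decoding, may use the row count $t$ and a random seed that is independent of the data. Only the stored state is charged, and computation is unrestricted. Section \ref{sec:space} shows how to pay for the seed as well.

A set is \emph{$r$-separated} if all distances between its points exceed $r$. A maximal $r$-separated subset of a set comes within distance $r$ of each of its points. Let $\hcal(r)$ be the logarithm of the largest size of an $r$-separated subset of $\kcal$. Logarithms are to base 2. It is classical that this metric entropy governs the size of summaries \cite{kt}.

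\begin{lemma}\label{lem:offline}
There is a summary of size $\lceil\hcal(\epsilon)\rceil$ with error at most $\epsilon$ on every data set. Conversely, if a summary of size $B$ has this property, then $\hcal(4\epsilon)\le B+1$.
\end{lemma}
\begin{proof}
For the first claim, store the nearest point of a maximal $\epsilon$-separated set. For the second, take a $4\epsilon$-separated set of $M$ points. After a small perturbation, they are the answer vectors of data sets of a common length. Each is decoded to within $2\epsilon$ with probability at least $3/4$. Some seed therefore does this for $3M/4$ of them, and these receive distinct messages.
\end{proof}

\subsection{Applications}
Corollary \ref{cor:entropy} converts any estimate of $\hcal$ into matching bounds for sketches.

For subset sums, let the filter contain each of $U$ items independently with probability $1/2$. This is an average variance criterion of the kind studied in \cite{st}. Here $\kcal$ is a Euclidean simplex, and the optimal size is $\Theta(\epsilon^{-2}\log(2+\epsilon^2U))$ when $\epsilon$ is small and at least $U^{-1/2}$ \cite{schutt}.

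For range counts, let $\xcal\subset[0,1]^d$ and use the filter $x\le a$, with $a$ uniform on the cube. Then $\mu$ is the empirical distribution function. The $L^2$ entropy of distribution functions has order $\epsilon^{-1}$ for $d=1$ and $\epsilon^{-1}\log^{3/2}(1/\epsilon)$ for $d=2$ \cite{bgl}. Sketches with this many \emph{bits} therefore exist for every $\xcal$, and they are optimal on fine grids.

Every feature map into a Hilbert space is a workload, obtained by taking inner products with a standard Gaussian vector. For a kernel feature map, $\|\hat\mu-\mu\|$ is the maximum mean discrepancy. The sketch then controls the largest error over the unit ball of the reproducing kernel Hilbert space, with optimal memory for every kernel. For irregular workloads, such as mixtures of marginals and hierarchies, it is optimal even when no formula for $\hcal$ is known.

\section{The Carry and Correct sketch}\label{sec:sketch}
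Fix a summary of size $B\ge1$ with error at most $\epsilon>0$ on every data set. Translate and rescale $\phi$ so that $0\in\kcal$ and $\epsilon=1/16$. Put
\[
K=\kcal-\kcal,\qquad D=\max_{v\in K}\|v\|.
\]
The set $K$ is compact, convex and symmetric, and it contains $\kcal$. Let $P(r)$ be the logarithm of the largest size of an $r$-separated subset of $K$. This function is nonincreasing.

By lemma \ref{lem:offline}, $2^{B+1}$ balls of radius $1/4$ cover $\kcal$. Hence $2^{2B+2}$ balls of radius $1/2$ cover $K$. Since $K$ also contains a segment of length $2D$,
\begin{equation}\label{eq:P}
P(1)\le 2B+2,\qquad 2D\le 2^{P(1)}.
\end{equation}

The core of the sketch adds up a fixed number of vectors from $K$, which it divides into nested blocks. It has a parameter $T\ge2^{20}$, from which the quantities in table \ref{tbl} are derived. The exponents are chosen for convenience.

\begin{table}[h]\centering
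\begin{tabular}{l|l}
Notation & Meaning\\\hline
$T_1=T,\quad T_{i+1}=T_i^{3/2}$ & Scale of level $i$, for all $i\ge1$\\
$I$ & Least $I\ge2$ with $T_I\ge D$; the deepest level\\
$F_i=\lceil T_i^{25}\rceil$ & Number of children of a block\\
$n_I=1,\quad n_i=F_in_{i+1}$ & Number of inputs in a block\\
$\delta_i=T_i^{18}$ & Error allowed per input; $\delta_{i+1}=T_i^{27}$\\
$e_i=n_{i+1}\delta_{i+1},\quad e_I=\delta_I$ & Unit of a counter\\
$r_i=n_iT_i^{16}$ & Resolution of a correction\\
$\Delta_i=P(T_i)-P(T_{i+9})$ & Entropy assigned to level $i$\\
$k_i=\lceil4\Delta_i/\log T_i\rceil+2000$ & Number of probes a block draws\\
$m_{i+1}=\lceil(m_i+k_i)/T_i\rceil+1000$ & Limit on inherited probes; $m_1$ is given
\end{tabular}
\caption{Table of symbols}\label{tbl}
\end{table}

The entropies assigned to the levels telescope:
\begin{equation}\label{eq:telescope}
\sum_i\Delta_i\le 9P(1).
\end{equation}
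The next lemma shows that $\Delta_i$ bits are enough for the two jobs of level $i$. We write $\mathbb B$ for the closed unit ball of $H$.

\begin{lemma}\label{lem:digits}
For each $i<I$ there are finite sets $A_i,Z_i\subset2n_iK$ such that:
\begin{enumerate}
\item[(a)] $|A_i|\le2^{\Delta_i}$ and $2n_iK\subset A_i+n_{i+1}K+e_i\mathbb B$.
\item[(b)] Every point of $2n_iK$ is within $r_i$ of $Z_i$, and every ball of radius $3n_i\delta_{i+1}$ contains at most $2^{\Delta_i}$ points of $Z_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $U\subset sK$ and $V\subset s'K$, and the sums $u+v$ for distinct pairs $(u,v)$ are more than $r$ apart. The sums lie in $(s+s')K$, so
\begin{equation}\label{eq:sum}
\log|U|\le P\big(r/(s+s')\big)-\log|V|.
\end{equation}

(a) Let $A_i$ be a maximal subset of $2n_iK$ in which no two distinct points differ by an element of $n_{i+1}K+e_i\mathbb B$. Maximality gives the inclusion. Let $V$ be a largest $e_i$-separated subset of $(n_{i+1}/2)K$. Differences of points of $V$ lie in $n_{i+1}K$, so \eqref{eq:sum} applies with $r=e_i$. It gives
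\[
\log|A_i|\le P\big(\delta_{i+1}/(3F_i)\big)-P(2\delta_{i+1}).
\]

(b) Let $Z_i$ be a maximal $r_i$-separated subset of $2n_iK$, and let $U$ be its intersection with a ball of radius $3n_i\delta_{i+1}$. Let $V$ be a largest $7n_i\delta_{i+1}$-separated subset of $2n_iK$. Since $r_i\le n_i\delta_{i+1}$, \eqref{eq:sum} applies with $r=r_i$. It gives
\[
\log|U|\le P(T_i^{16}/4)-P(7\delta_{i+1}/2).
\]
In both bounds the first argument of $P$ is at least $T_i$, and the second is at most $T_i^{28}\le T_{i+9}$.
\end{proof}

We call the points of $A_i$ \emph{digits}. A block retains only the leading digit of its running sum. It carries the remainder \emph{down} to its next child, which treats the remainder as one more input. Because of this, different levels do not each store the coarse part of a sum.

The rounding errors in this process are biased, and they accumulate. To measure them we use \emph{probes}, which are independent standard Gaussian vectors in $H$. A block at level $i$ has a counter $R_g$, initially zero, for each probe $g$ that it holds. To \emph{add} a number to the counter, we form the exact sum and round it at random to an adjacent multiple of $e_i$, preserving the mean. If the result exceeds $T_i^{100}e_i$ in absolute value, the counter \emph{overflows} and is reset to zero.

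Each probe has its own independent coins for all roundings and selections. All other choices and ties are settled by fixed rules. Algorithm \ref{alg:sum} processes one block.

\begin{algorithm}[h]
The call receives $v_0\in n_iK$ and a set $\Gamma$ of at most $m_i$ inherited probes. It reads the next $n_i$ input vectors.

If $i=I$, add $\ip g{v_0}$ to $R_g$ for each $g\in\Gamma$. Read the input $v$ and add $\ip gv$ to each $R_g$. Return $z=0$ and the numbers $a_g=R_g$.

If $i<I$:
\begin{itemize}
\item Draw $k_i$ fresh probes, the call's \emph{own} probes. The call holds these together with $\Gamma$. Set $u=v_0$.
\item Repeat the following round $F_i$ times.
\begin{itemize}
\item \emph{Carry.} Project $u$ onto $2n_iK$. Choose $d\in A_i$ and $v'\in n_{i+1}K$ so that $d+v'$ is within $e_i$ of the projection. Add $\ip g{u-d-v'}$ to every $R_g$.
\item \emph{Subsample.} Put each held probe in $\Gamma'$ independently with probability $T_i^{-2}$. If $|\Gamma'|>m_{i+1}$, declare a \emph{spill} and set $\Gamma'=\emptyset$.
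\item Call $\Sum_{i+1}(v',\Gamma')$, obtaining $z'$ and $(a'_g)$. Set $u=d+z'$. Add $T_i^2a'_g$ to $R_g$ for each $g\in\Gamma'$.
\end{itemize}
\item \emph{Correct.} The candidates are the points of $Z_i$ within $3n_i\delta_{i+1}$ of $u$. An own probe $g$ votes for every candidate $z$ with $|R_g-\ip g{z-u}|\le2T_ir_i$. Let $z$ be the candidate with the most votes, or $z=u$ if there are no candidates.
\item Return $z$ and the numbers $a_g=R_g-\ip g{z-u}$ for $g\in\Gamma$.
\end{itemize}
\caption{$\Sum_i(v_0,\Gamma)$}\label{alg:sum}
\end{algorithm}

While waiting for an input, an active call stores only its digit $d$ and its counters. The vectors $v_0$, $u$ and $v'$ are used within a single update and then discarded.

The \emph{target} $y$ of a call is $v_0$ plus the inputs it reads. A call at level $i$ is \emph{accurate} if $\|y-z\|\le n_i\delta_i$. Calls at level $I$ are always accurate, since $2D\le\delta_I$.

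\begin{lemma}\label{lem:drift}
In a call at level $i<I$, let $y_c$ be $v_0$ plus the inputs read in the first $c$ rounds. Let $y'_c$ and $z'_c$ be the target and output of the $c$-th child. Then $\|y_{c-1}-d-v'\|$ during round $c$, and $\|y_c-u\|$ at its end, are both at most
\[
\sum_{b\le c}\big(e_i+\|y'_b-z'_b\|\big).
\]
\end{lemma}
\begin{proof}
Initially $u=y_0$. Since $y_{c-1}\in2n_iK$, projecting $u$ does not move it away from $y_{c-1}$. Replacing the projection by $d+v'$ costs at most $e_i$. Finally,
\begin{equation}\label{eq:round}
y_c-(d+z'_c)=(y_{c-1}-d-v')+(y'_c-z'_c).
\end{equation}
The claim follows by induction on $c$.
\end{proof}

To handle streams of unknown length, let \emph{epoch} $j\ge0$ consist of rows $2^j,\dots,2^{j+1}-1$. A \emph{run} on this epoch draws $n_1$ of its positions uniformly with replacement. It feeds the vectors $\phi(x_s)$ at these positions to $\Sum_1(0,\Gamma)$ in stream order, with $m_1=|\Gamma|$, and multiplies all outputs by $2^j/n_1$. Once its last input has been added to the counters, the run is suspended until the epoch ends.

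Algorithm \ref{alg:full} is the complete sketch. In it, $Z$ is a maximal $1$-separated subset of $K$. The parameters $\beta,\Lambda,T_*$ and $k$ are fixed in section \ref{sec:proof}.

\begin{algorithm}[h]
\begin{itemize}
\item Draw a set $G$ of $k$ probes. Set $h_0=0$, and $q_{0,g}=0$ for $g\in G$.
\item During epoch $j$, perform the following runs in parallel.
\begin{itemize}
\item One run with $T=2^{20}$ and $\Gamma=\emptyset$. Call its output $\hat y_j$.
\item $\lceil T_*^{36}\rceil$ runs with $T=T_*$ and $\Gamma=G$. These share their sampled positions and are otherwise independent. Let $b_{j,g}$ be the average of $\ip gz+a_g$ over them.
\end{itemize}
\item When the epoch ends, project $h_j+\hat y_j$ onto $2^{j+1}K$, and let $h_{j+1}$ be the point of $2^{j+1}Z$ nearest to the projection. Let $q_{j+1,g}$ be the point nearest to $q_{j,g}+b_{j,g}$ in the grid
\[
\ip g{h_{j+1}}+2^{j+1}\beta\cdot\{-\Lambda,\dots,\Lambda\}.
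\]
Keep only $h_{j+1}$ and the $q_{j+1,g}$.
\item To answer at time $t$ in epoch $j$, complete the epoch with zero vectors on a copy of the state. Let $\mathcal C$ consist of the at most $2^B$ outputs of the summary's decoder for this $t$ and seed, each projected onto $\kcal$. Return the $c\in\mathcal C$ minimizing $\sum_{g\in G}(q_{j+1,g}/t-\ip gc)^2$.
\end{itemize}
\caption{Carry and Correct}\label{alg:full}
\end{algorithm}

\section{Related sketches}\label{sec:related}
\subsection{Samples and unbiased reductions}
Cohen et al.\ \cite{cdklt} showed that no sampling scheme for unaggregated data is exactly variance optimal. Their schemes, like Unbiased Space Saving, alternate exact aggregation with unbiased reduction. Ting \cite{ting} notes that any such alternation makes the error a martingale. Our counters follow this principle, with Horvitz--Thompson weights $T_i^2$. We apply it to measurements of the rounding error, while the estimate itself may be biased. Examining deep levels only with small probability is also the idea behind randomized multilevel estimators \cite{rg}.

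\subsection{Linear sketches}
Random projections \cite{jl} let one choose a nearly closest point among $2^B$ candidates from $O(B)$ linear measurements. This is a standard form of decoding onto a model set \cite{bourrier}, and it is the last step of algorithm \ref{alg:full}. The difficulty lies in maintaining the measurements. Even after sampling the rows, a directly maintained counter uses $\Theta(\log(D/\epsilon))$ bits. The resulting folklore bound is $O(B\log(D/\epsilon))$. Our sketch spends a constant number of bits per measurement on average.

\subsection{Merge-and-reduce}
Merge-and-reduce \cite{bs} keeps one summary at each of logarithmically many levels, and each must be more accurate than the final answer. Karnin, Lang and Liberty \cite{kll} let the lighter levels be less accurate, because unbiased errors cancel. We borrow this idea. Karnin and Liberty \cite{kl} extend it to classes of low discrepancy, with space counted in stored points and a nonconstant overhead. Compact encodings of coresets have since brought streaming bounds for clustering and subspace embeddings in line with offline coreset bounds \cite{cwwz}; see also \cite{wwxz}. The quantile sketch of \cite{gsw} uses recursive layers whose sizes are summable. These methods rely on the form of a particular summary, whereas we use only convexity.

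The proof of lemma \ref{lem:digits}(a) is Ruzsa's covering argument \cite{ruzsa}. Sums of separated sets are used in a similar way in \cite{ams}.

\subsection{Estimation with limited memory}
Wu, Wang and Deng \cite{wwd} study a statistical mean estimation problem in which $O(d)$ bits represent the answer, yet order $d\log d$ working bits are needed at the optimal sample size. Their benchmark is the cost of representing the unknown parameter. Ours is the cost of representing the mean of an arbitrary data set, so the mean of every block also lies in $\kcal$. Our proof depends on this fact, and it gives no saving from a promise about the final answer alone.

\section{Sketch Properties}
\subsection{Optimality}
We state the main theorem and its corollary before proving the lemmas they need.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$, polynomial in $1/\gamma$, with the following property. Take any workload, and any summary of size $B\ge1$ with error at most $\epsilon>0$ on every data set. Then there is a sketch of size at most $C_\gamma B$ whose error on every stream $x=(x_1,\dots,x_t)$ is at most
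\[
(1+\gamma)\,\mathrm{err}(x)+\gamma\epsilon\ \le\ (1+2\gamma)\epsilon,
\]
where $\mathrm{err}(x)$ is the error of the summary on the aggregated counts of $x$.
\end{theorem}

\begin{corollary}\label{cor:entropy}
Let $S(\epsilon)$ be the least size of a sketch with error at most $\epsilon$ on every stream. For every workload and every $\gamma\in(0,1)$,
\[
\hcal(4\epsilon)-1\ \le\ S(\epsilon)\ \le\ C_{\gamma/2}\big(\hcal((1-\gamma)\epsilon)+1\big).
\]
\end{corollary}
\begin{proof}
A sketch run on the rows in a fixed order is a summary. Now apply lemma \ref{lem:offline} and theorem \ref{thm:main}.
\end{proof}

The proof of the theorem has four steps. If the descendants of a call are accurate, its counters measure its accumulated error with little noise. The vote then makes the call accurate with high probability. The rare failures do bounded damage, which gives a fourth moment bound for $\hat y_j$. Finally, that bound lets us keep precise measurements of the whole history in short counters.

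We will often count calls. Since $F_j\le T_j^{26}$ and $\sum_{j<l}\log T_j\le2\log T_l$,
\begin{equation}\label{eq:count}
\text{a call contains at most $T_l^{52}$ calls at level $l$.}
\end{equation}

\subsection{Variance}
Fix a call at level $i<I$, together with $v_0$ and its inputs, and for now switch off the spill rule. The \emph{trace} of the call consists of the vectors $d,v',z'$ in all rounds of the call and of its descendants. It determines the final value of $u$.

A correction uses only the own probes of the call that makes it. Without spills, selections for different probes do not interact. The trace is therefore a function of the probes drawn by proper descendants and of their coins. In particular, conditional on the trace, the call's own probes together with their coins remain independent and identically distributed.

\begin{lemma}\label{lem:variance}
Condition on a trace in which every proper descendant is accurate. Let $g$ be an own probe, or an inherited standard Gaussian probe that is independent of everything else. There is a function $\xi$ of $g$ and its coins with
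\[
\E(\xi\mid g)=0,\qquad \E\xi^2\le r_i^2,
\]
such that the final value of $R_g$ equals $\ip g{y-u}+\xi$ with probability at least $1-T_i^{-70}$.
\end{lemma}
\begin{proof}
First ignore overflows of the counters for $g$. In the given call and each descendant, compute the counter for $g$ as though $g$ had been passed to that call. This uses only $g$, the trace, and the coins of $g$ inside that call. We show by induction from the deepest level that the counter's error has mean zero given $g$. We also show that its second moment is at most $\delta_I^2/2$ at level $I$ and at most $r_l^2$ at level $l<I$.

At level $I$ the counter estimates $\ip gy$, and its error consists of two roundings. Each has variance at most $\delta_I^2/4$.

Let $l<I$. By \eqref{eq:round}, the counter estimates $\ip g{y_{c-1}-d-v'}$ after the carry in round $c$, and $\ip g{y_c-u}$ at the end of that round. Each round contributes at most two rounding errors and one term
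\[
\chi T_l^2a'_g-\ip g{y'_c-z'_c},\qquad \chi\sim\mathrm{Bernoulli}(T_l^{-2}).
\]
Here $a'_g=\ip g{y'_c-z'_c}+\xi'$, where $\xi'$ is the error of the child's counter. By induction these contributions are martingale differences given $g$.

The child is accurate, so $\|y'_c-z'_c\|\le e_l$. Also $\E\xi'^2\le e_l^2$ by induction. Hence $\E (a'_g)^2\le2e_l^2$, and the displayed term has second moment at most $2T_l^2e_l^2$. At every point of the call, the error therefore has second moment at most
\[
F_le_l^2\Big(2T_l^2+\frac12\Big)\le\frac{3T_l^2n_l^2\delta_{l+1}^2}{F_l}\le3n_l^2T_l^{31}\le r_l^2.
\]
This completes the induction and defines $\xi$.

It remains to bound overflows. A call at level $l<I$ writes the counter at most $2F_l$ times. By lemma \ref{lem:drift}, each value is $\ip gw$ plus the current error, for a fixed vector $w$ with $\|w\|\le2F_le_l$. Since $r_l\le F_le_l$, the value has second moment at most $5F_l^2e_l^2$. By Chebyshev's inequality, the call overflows with probability at most $10F_l^3T_l^{-200}\le80T_l^{-125}$. The same bound holds at level $I$, where the two values have second moment at most $2e_I^2$.

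By \eqref{eq:count}, the total probability is at most $\sum_{l\ge i}80T_l^{-73}\le T_i^{-70}$. Outside this event, the actual counters agree with those analyzed.
\end{proof}

\subsection{Accuracy of the corrections}
We now restore the spill rule.

\begin{lemma}\label{lem:accurate}
Fix a call at level $i$, its arguments and its inputs. With probability at least $1-T_i^{-400}$, no spill occurs inside it, and it and all its descendants are accurate.
\end{lemma}
\begin{proof}
There is nothing to prove for $i=I$. For $i<I$, first run the call without the spill rule, and condition on a trace in which all proper descendants are accurate. Lemma \ref{lem:drift} gives $\|y-u\|\le2n_i\delta_{i+1}$. The point $z^*\in Z_i$ nearest to $y$ is within $r_i$ of $y$, so it is a candidate. The trace fixes the set of candidates, and there are at most $2^{\Delta_i}$ of them.

Put $\theta=T_ir_i$, so that $n_i\delta_i=T_i\theta$. Call an own probe \emph{good} if
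\[
|R_g-\ip g{y-u}|\le\theta\quad\text{and}\quad|\ip g{y-z^*}|\le\theta.
\]
By lemma \ref{lem:variance} and Chebyshev's inequality, the probes fail to be good independently, each with probability at most $T_i^{-70}+2T_i^{-2}\le3/T_i$.

Every good probe votes for $z^*$. Suppose fewer than $k_i/3$ probes are not good. The winner $z$ then has more than $2k_i/3$ votes, of which more than $k_i/3$ come from good probes. Each of those satisfies $|\ip g{y-z}|\le3\theta$. For a fixed candidate with $\|y-z\|>T_i\theta$, this inequality holds independently across probes, with probability at most $3/T_i$ each.

Among $k_i$ independent events of probability at most $3/T_i$, at least a third occur with probability at most
\[
2^{k_i}(3/T_i)^{k_i/3}\le T_i^{-k_i/4},
\]
where we used $T_i\ge2^{20}$. The call is therefore inaccurate with conditional probability at most $(2^{\Delta_i}+1)T_i^{-k_i/4}\le2T_i^{-500}$.

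This argument applies to every descendant too, since its initial vector is independent of the randomness drawn inside it. If any call is inaccurate, then some inaccurate call has only accurate proper descendants. By \eqref{eq:count}, this has probability at most $\sum_{l\ge i}2T_l^{-448}$.

The actual process agrees with this one until the first spill. In the actual process, a call at level $l$ holds at most $m_l+k_l$ probes. The number selected in a round is binomial with mean at most $m_{l+1}/T_l$. A binomial variable with mean $\lambda$ reaches $m$ with probability at most $(3\lambda/m)^m$. Thus a round spills with probability at most $(3/T_l)^{1000}\le T_l^{-600}$.

There are at most $T_l^{78}$ rounds at level $l$. The total failure probability is at most $\sum_{l\ge i}(2T_l^{-448}+T_l^{-522})\le T_i^{-400}$.
\end{proof}

\subsection{Robustness to failed corrections}
A long stream has many epochs, and some corrections will fail. The next lemma limits their effect.

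\begin{lemma}\label{lem:epoch}
Let epoch $j$ consist of any fixed vectors of $K$, with sum $y$. There is an absolute constant $C_1$ such that:
\begin{enumerate}
\item[(a)] $(\E\|\hat y_j-y\|^4)^{1/4}\le C_12^j$.
\item[(b)] For each $g\in G$, $\ \Pr\big(|b_{j,g}-\ip gy|>2^{j+1}/T_*\big)\le1/T_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
In any run, $n_1\ge F_{I-1}\ge T_I^{50/3}\ge D^2T^{14}$. Let $\tilde y$ be the sum of the sampled vectors, and put $\omega=\tilde y/n_1-y/2^j$. This is an average of $n_1$ independent centered vectors, each with norm at most $2D$ and second moment at most $D^2$. Expanding the powers gives
\begin{equation}\label{eq:sampling}
\E\|\omega\|^2\le T^{-14},\qquad \E\|\omega\|^4\le3(2D)^4/n_1^2\le1.
\end{equation}

(a) Condition on the sampled positions. A correction at level $i$ moves $u$ by at most $3n_i\delta_{i+1}$. Hence, on every outcome, lemma \ref{lem:drift} shows that a call's error divided by $n_i$ is at most
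\[
4\delta_{i+1}+\max_c\|y'_c-z'_c\|/n_{i+1}.
\]
Let $z$ be the unscaled output of the top call. If no call is inaccurate, then $\|z-\tilde y\|\le n_1\delta_1$. If the deepest inaccurate call is at level $l$, iterating the display gives
\[
\|z-\tilde y\|/n_1\le\delta_{l+1}+4\sum_{i=2}^{l+1}\delta_i\le6T_l^{27}.
\]
By lemma \ref{lem:accurate} and \eqref{eq:count}, this case has probability at most $T_l^{-348}$. Therefore
\[
\E\big(\|z-\tilde y\|/n_1\big)^4\le\delta_1^4+6^4\sum_lT_l^{-240}\le2\delta_1^4.
\]
In this run $\delta_1$ is an absolute constant, so \eqref{eq:sampling} gives (a).

(b) Write $T=T_*$ and $W=\lceil T^{36}\rceil$, and condition on the positions. Consider the $W$ runs without the spill rule. Except with probability $WT^{-400}$, they agree with the actual runs and all their calls are accurate.

Condition on traces of these runs in which all proper descendants are accurate. In each run, before scaling, $\ip gz+a_g=\ip gu+R_g$. By lemma \ref{lem:variance}, this equals $\ip g{\tilde y}+\xi$ in all runs, except with probability $WT^{-70}$. The $W$ variables $\xi$ are independent and centered given $g$. Their average has second moment at most $r_1^2/W\le n_1^2T^{-4}$. Its absolute value exceeds $n_1/T$ with probability at most $T^{-2}$.

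By \eqref{eq:sampling}, $|\ip g\omega|>1/T$ has probability at most $T^{-12}$. The four exceptional probabilities sum to less than $1/T$.
\end{proof}

\subsection{Streams of unknown length}\label{sec:proof}
We now prove the error bound in theorem \ref{thm:main}. The size bound is proved in section \ref{sec:space}.

\begin{proof}
Fix the stream, padded with zeros to the end of its last epoch. Let $s_j\in2^jK$ be the sum of the vectors before epoch $j$. Projection onto $2^{j+1}K$ does not increase the distance to $s_{j+1}$, so
\[
\|h_{j+1}-s_{j+1}\|\le\|h_j-s_j\|+\|\hat y_j-(s_{j+1}-s_j)\|+2^{j+1}.
\]
Lemma \ref{lem:epoch}(a) and Minkowski's inequality give $(\E\|h_j-s_j\|^4)^{1/4}\le C_22^j$, where $C_2=C_1+2$.

Set $\beta=\gamma/1000$, $\Lambda=\lceil2C_2^2/\beta^2\rceil$ and $w=\beta\Lambda$. Let $T_*\ge2^{20}$ be the least integer with $1/T_*+2w/\sqrt{T_*}\le\beta$.

Fix $g\in G$, and define
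\[
\rho_j=q_{j,g}-\ip g{s_j},\qquad
\eta_j=\frac{b_{j,g}-\ip g{s_{j+1}-s_j}}{2^{j+1}},\qquad
Y_j=\frac{\ip g{s_{j+1}-h_{j+1}}}{2^{j+1}}.
\]
Choosing the nearest grid point amounts to clipping to an interval of length $2w\,2^{j+1}$ and then rounding. Clipping is $1$-Lipschitz, and two clipped values differ by at most the length of the interval. Comparing with the clipped value of $\ip g{s_{j+1}}$ gives
\[
|\rho_{j+1}|\le|\rho_j|+2^{j+1}\Big(\min\{|\eta_j|,2w\}+(|Y_j|-w)_++\beta\Big).
\]
By lemma \ref{lem:epoch}(b), the minimum has $L^2$ norm at most $1/T_*+2w/\sqrt{T_*}\le\beta$. The vector $h_{j+1}$ is independent of $G$, so $\E Y_j^4\le3C_2^4$. Since $(|Y_j|-w)_+\le Y_j^2/w$, this term has $L^2$ norm at most $2C_2^2/w\le\beta$. Summing over epochs gives $(\E\rho_j^2)^{1/2}\le6\beta2^j$.

Let $t$ lie in epoch $j$. Then $s_{j+1}=t\mu$ and $2^{j+1}\le2t$. Hence
\[
\zeta:=\Big(\frac1k\sum_{g\in G}\big(q_{j+1,g}/t-\ip g\mu\big)^2\Big)^{1/2}
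\quad\text{satisfies}\quad(\E\zeta^2)^{1/2}\le12\beta.
\]

Write $\|v\|_G^2=k^{-1}\sum_{g\in G}\ip gv^2$. For fixed $v$, the chi-square tail bound gives $\big|\|v\|_G-\|v\|\big|\le\beta\|v\|$ except with probability $2\exp(-k\beta^2/8)$. We take the summary's seed independent of $G$. The estimate then holds for all $v=c-\mu$ with $c\in\mathcal C$, outside an event of probability
\[
p\le2^{B+1}\exp(-k\beta^2/8).
\]
By \eqref{eq:P}, some $k=O(\beta^{-2}(B+\log(1/\beta)))$ ensures $pD^2\le\beta^2$.

Let $c^*\in\mathcal C$ be the projection onto $\kcal$ of the summary's own estimate. Its error is at most $\mathrm{err}(x)$. The sketch's answer $\hat\mu$ minimizes the residual, so $\|\hat\mu-\mu\|_G\le\|c^*-\mu\|_G+2\zeta$. Outside the exceptional event,
\[
(1-\beta)\|\hat\mu-\mu\|\le(1+\beta)\|c^*-\mu\|+2\zeta.
\]
On the exceptional event, $\|\hat\mu-\mu\|\le D$. The error of the sketch is thus at most
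\[
\frac{1+\beta}{1-\beta}\,\mathrm{err}(x)+\frac{24\beta}{1-\beta}+\beta\le(1+\gamma)\,\mathrm{err}(x)+\frac{\gamma}{16}.
\]
This is the claim, since we normalized $\epsilon$ to $1/16$.
\end{proof}

\subsection{Space complexity}\label{sec:space}
A run has at most one active call per level. The sampled positions, the round numbers, the probes and the sets of probes held by the calls are all functions of $t$ and the seed. Only digits and counters need to be stored.

A digit at level $i$ takes at most $\Delta_i+1$ bits. There are at most $m_i+k_i$ counters at that level, each of $O(\log T_i)$ bits. Put $M_i=(m_i+k_i)\log T_i$. The definitions in table \ref{tbl} give
\[
M_1\le4\Delta_1+(m_1+2001)\log T,\qquad
M_{i+1}\le\tfrac12M_i+4\Delta_{i+1}+3002\log T_{i+1}.
\]
Moreover, $\sum_{i\le I}\log T_i\le3\log T_I\le\frac92\log\max\{T,D\}$. By \eqref{eq:P} and \eqref{eq:telescope}, a run uses
\[
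O\big(B+(m_1+1)\log T\big)
\]
bits on every outcome.

The history takes $P(1)+O(k\log\Lambda)$ bits. There are $1+\lceil T_*^{36}\rceil$ runs, each with $m_1\le k$. The quantities $T_*$, $\Lambda$ and $k/B$ are bounded by polynomials in $1/\gamma$. The total is therefore at most $C_\gamma B$, which completes the proof of theorem \ref{thm:main}.

For streams of length at most $n$, Newman's argument \cite{newman} removes the free seed. There are at most $(|\xcal|+1)^n$ streams, and the squared error never exceeds $D^2$. By Hoeffding's inequality, some fixed list of $O(1+\gamma^{-2}D^4n\log(|\xcal|+1))$ seeds preserves every mean squared error to within $\gamma\epsilon^2$. The sketch stores a random index into this list, at a cost of $O(B+\log(n/\gamma)+\log\log(|\xcal|+1))$ bits.

\section{Conclusion}
Under mean squared error, aggregating the data before compressing it saves at most a constant factor in memory, apart from the row count and an arbitrarily small fixed fraction of the error. This holds for every workload, every arrival order and every kind of summary. Finding the optimal sketch size for such a problem reduces to estimating the metric entropy of one convex set.

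The sketch is not a practical replacement for Unbiased Space Saving. Its constants are very large, its updates search sets of exponential size, and its estimates are biased. We have not shown that the same size is attainable under arbitrary merges, or when error is measured on the worst query of an arbitrary family. These questions remain open, as does efficient implementation for structured workloads.

\end{document}
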